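# The Cost of Multi-class Boosting with Symmetric Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A symmetric function counts the weak hypotheses that fire and looks the count up in a table, so it accommodates any number of classes unchanged. We determine what this convenience costs. With edge $\gamma$, two classes can be fitted to error $\epsilon$ in size of order $\tau=\gamma^{-2}\ln(1/\epsilon)$. For any fixed number $c$ of classes, the optimal size is of order $\tau^{\lceil\log_2c\rceil}$ when every split of the classes is weakly learnable, and of order $\tau^{c-1}$ with a one-against-all weak learner. Both are cases of one trade-off, which covers every output code and classifiers with several counts, and is tight up to constant factors over a doubly exponential range of $\epsilon$.

## 1 Introduction and Motivations

Boosting builds an accurate classifier from hypotheses that beat random guessing by a small edge $\gamma$. For two classes its cost is well understood. A majority vote of order

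$$\tau=\gamma^{-2}\ln(1/\epsilon)$$

hypotheses reaches error $\epsilon$, and this many calls to the weak learner are needed in general [Fre95]. With more classes, the usual methods keep several votes side by side. They use one per class or one per column of an output code [DB95, FS97, Sch97, ASS00, MS13], or they fit a vector-valued score [SV19].

Nock and Lefaucheur [NL02] proposed a different combination rule. Their algorithm SFBOOST sorts the examples into *buckets* according to the number of weak hypotheses that output 1, and labels each bucket separately. They observed that this rule extends at once to many classes, since a bucket may carry any label, and they later pursued the idea in [LN06]. The observation raises a question which does not seem to have been studied: *how large must the symmetric function be, if a single count is to tell $c$ classes apart?*

The only lower bounds we know are the two-class bound and the need for $c$ buckets. There are results on the number of real scores that multi-class prediction requires. Consistent convex surrogates need $c-1$ dimensions [RA16], about $\log_2c$ suffice when one class holds a majority [AA15, NWKF24], and omniprediction needs $c-1$ linear scores [BHH+26]. These do not answer our question, because a table can unpack several integers from one count. This positional encoding is a standard device for merging symmetric gates in circuits (see e.g. [Bei94]). It looks wasteful here. It stores every vote exactly, although only the signs are needed, the votes have margins, and some errors are allowed.

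We show that it is nevertheless optimal. Our contribution has two parts. First, a short argument with explicit constants shows that the size is quasi-polynomial when the number of classes grows. Second, for every fixed output code, we prove that classifiers with $d$ counts have optimal size of order $\tau^{\kappa/d}$. Here $\kappa\ge d$ is the least number of columns that distinguish all classes. In particular, a third class already squares the size of a symmetric function. The lower bounds apply to every algorithm. They bound the number of occupied buckets, so they persist when the hypotheses receive arbitrary real weights.

The closest technique we know is that of Aden-Ali, Han, Nelson and Yu [AHNY22], who build on [BGW20] to prove a direct-sum theorem for approximate counters. The plan of mixing many scales and resampling one that the memory neglects appears in their work. They determine the number of memory bits up to a constant factor, which in our problem would leave the exponent unknown. We need it up to an additive constant, for votes that may compensate for one another. We obtain this from the spectrum of a conditional covariance matrix at each scale. Tracking entropy across dyadic scales is also familiar from the study of self-similar measures [Hoc14].

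Section 2 gives the definitions, the algorithm and the main theorem. Section 3 contains the proofs, and Section 4 draws some consequences.

## 2 From Two Classes to Many

Let $LS$ be a finite sample of examples $(x,y)$ with $y\in[c]=\{1,\dots,c\}$ and $c\ge2$. Errors are measured under a distribution $D$ on $LS$. Weak hypotheses belong to a set $\mathcal H$ of $\{0,1\}$-valued functions. Unless stated otherwise, $0<\gamma,\epsilon\le1/4$.

A *count* is a sum of weak hypotheses, with repetitions allowed. A *$d$-count classifier* is a function

$$H(x)=\boldsymbol v[s_1(x),\dots,s_d(x)],$$

where the $s_i$ are counts and $\boldsymbol v$ is any table of classes. Its *size* $T$ is the total number of terms in the counts. Its *occupied buckets* are the values of $(s_1,\dots,s_d)$ on $LS$, and there are at most $(T+1)^d$ of them. The symmetric functions of [NL02] are the case $d=1$. For an algorithm that adds one term per round, as SFBOOST does, the size is the number of rounds.

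Following [ASS00], a *code* is a matrix $M\in\{-1,0,1\}^{c\times n}$. Column $j$ *separates* $y$ and $y'$ if $M_{yj}M_{y'j}=-1$. We require that every pair of classes be separated, and write $\kappa=\kappa(M)$ for the least number of columns that separate all pairs.

The *weak learning assumption* is that, for each column $j$ and each distribution on the examples with $M_{yj}\ne0$, some $h\in\mathcal H$ satisfies

$$\mathbf{Pr}[2h(x)-1=M_{yj}]\ge\tfrac12+\gamma .$$

The weak learner returns such an $h$. Let $T_d(M,\gamma,\epsilon)$ be the least size with which $d$-count classifiers reach error at most $\epsilon$ for every $(LS,D,\mathcal H)$ satisfying this assumption.

> **Algorithm 1: PACK**
>
> 1. Select $\kappa$ columns separating all pairs. Put $K=\lceil\ln(\kappa/\epsilon)/(2\gamma^2)\rceil$.
> 2. On the two-class problem of the $j$-th selected column, run boost-by-majority [Fre95] for $K$ rounds, starting from $D$. Let $a_j$ be the sum of the hypotheses obtained.
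> 3. If $d=1$, put $s_1=\sum_{j\le\kappa}(K+1)^{j-1}a_j$.
> 4. If $1<d\le\kappa$, put $k=\kappa-d$. Let $p_{ij}$ ($i\le d$, $j\le k$) be the $dk$ smallest primes exceeding $K^{1/d}$, and let $\pi_i=\prod_jp_{ij}$. Put $s_i=\pi_ia_{k+i}+\sum_{j\le k}(\pi_i/p_{ij})a_j$.
> 5. Label each bucket with its heaviest class.

The ingredients of PACK are classical. Step 4 is the construction showing that the exponent in Siegel's lemma is sharp [Sch91]. What is new in the following theorem is the lower bound.

**Theorem 1.** *Fix a code $M$ and $1\le d\le\kappa$. As $\gamma,\epsilon\to0$, we have $T_d(M,\gamma,\epsilon)=\tau^{\kappa/d+o(1)}$. If $\gamma$ is small enough and*

$$\exp(-\exp(\gamma^{-1/5}))\le\epsilon\le\gamma, \tag{1}$$

*then $T_d(M,\gamma,\epsilon)=\Theta(\tau^{\kappa/d})$, with constants depending only on $M$.*

## 3 Analysis of PACK

We write $\log$ for the base-2 logarithm, $\mathrm{Ent}$ for entropy in bits, $\mathrm I$ for mutual information and $\mathrm{ent}(t)$ for the binary entropy function. Norms without a subscript are Euclidean.

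**PACK Boosts with Every Code.**

**Theorem 2.** *With at most $\kappa K$ calls to the weak learner, PACK reaches error at most $\epsilon$ in size $O(\tau^{\kappa/d})$. For $d=1$, the size is at most $(K+1)^\kappa-1$.*

*Proof.* After $K$ rounds of boost-by-majority, the examples on which at most half the hypotheses are right have weight at most $e^{-2\gamma^2K}\le\epsilon/\kappa$ [Fre95]. Outside a set of weight $\epsilon$, the $\kappa$ majority votes therefore agree with all the nonzero entries of the true class in the selected columns. No other class has this property, as the columns separate all pairs. It thus suffices to show that the counts determine $(a_1,\dots,a_\kappa)\in\{0,\dots,K\}^\kappa$.

For $d=1$ this is clear, and the size is $K\sum_j(K+1)^{j-1}$. For $d>1$, let $\delta$ be the difference of two vectors with the same counts. Reducing $s_i$ modulo $p_{ij}$ shows that $p_{ij}$ divides $\delta_j$ for all $i\le d$ and $j\le k$. Since $\prod_ip_{ij}>K$, we get $\delta_j=0$ for $j\le k$, and then $\delta_{k+i}=0$. By Bertrand's postulate the primes are $O(K^{1/d})$, so the size is $O(K^{1+k/d})=O(\tau^{\kappa/d})$. □

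**No Polynomial Size Serves All Numbers of Classes.** In our lower bounds, instances are strings $x=(x^1,\dots,x^N)$ and each weak hypothesis reads one position. Call a classifier *additive* if it has the form $\boldsymbol v[s(x)]$ with

$$s(x)=\sum_{i=1}^N\phi_i(x^i),$$

where the $\phi_i$ take values in an abelian group. This includes any number of counts, with any weights.

Let $N=2^L-1$ with $L\ge2$. The *majority sample* consists of the strings in $[c]^N$ in which one symbol fills more than half the positions, and that symbol is the class. The weak hypotheses test whether $x^i$ belongs to a given subset of $[c]$. A random position shows the true class with probability at least $\frac12+\frac1{2N}$. By averaging, the weak learning assumption holds for every code, with $\gamma=1/(2N)$.

**Theorem 3.** *Let $f(t)=\mathrm{ent}(t)+t\log c$. There is a distribution on the majority sample under which, for $0\le\epsilon\le1/(2c)$, every additive classifier with error at most $\epsilon$ has at least*

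$$(N+1)^{\log c-f(c\epsilon)}$$

*occupied buckets.*

*Proof.* Divide the positions into $L$ groups of sizes $1,2,\dots,2^{L-1}$. Draw $\ell\in[L]$ and $b_1,\dots,b_L\in[c]$ uniformly and independently, and then draw $b'\ne b_\ell$ uniformly. For $k\le\ell$, fill group $k$ with $b_k$. Fill the first half of the remaining $2^L-2^\ell$ positions with $\min(b_\ell,b')$, and the second half with $\max(b_\ell,b')$. The symbol $b_\ell$ occurs at least $2^{L-1}$ times, so it is the class.

Let $S_\ell$ be the contribution to $s$ of the first $\ell$ groups when filled with $b_1,\dots,b_\ell$, and let $S_0=0$. Fix $\ell$. Let $\epsilon_\ell$ be the error given $\ell$, and let $\nu_y$ be the law of $S_\ell$ given $b_\ell=y$. The prediction depends only on $S_\ell$ and the unordered pair $\{b_\ell,b'\}$, so

$$\epsilon_\ell\ge\frac1{c(c-1)}\sum_{y<y'}\sum_a\min\{\nu_y(a),\nu_{y'}(a)\}.$$

The most likely value $\hat y(a)$ of $b_\ell$ given $S_\ell=a$ is therefore wrong with probability

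$$\delta_\ell=\frac1c\sum_a\sum_{y\ne\hat y(a)}\nu_y(a)\le c\,\epsilon_\ell .$$

Given $b_\ell$, the variable $S_\ell$ is a translate of $S_{\ell-1}$, which is independent of $b_\ell$. By Fano's inequality,

$$\mathrm{Ent}(S_\ell)-\mathrm{Ent}(S_{\ell-1})=\mathrm I(S_\ell;b_\ell)\ge\log c-f(\delta_\ell).$$

The function $f$ is concave, and increasing on $[0,1/2]$. Summing over $\ell$ gives $\mathrm{Ent}(S_L)\ge L(\log c-f(c\epsilon))$. Every value of $S_L$ is an occupied bucket. □

If $c\ge4$ and $\epsilon\le c^{-2}$, the bound is at least $(1/(2\gamma))^{\log c-2}$. Suppose also that $c$, $1/\gamma$ and $1/\epsilon$ are polynomially related, and that every split of the classes is weakly learnable. Then Theorems 2 and 3 place the optimal size at $(1/\gamma)^{\Theta(\log c)}$. To prove Theorem 1, we must replace $1/\gamma$ by $\tau$, and $\log c$ by $\kappa$.

**PACK Has Optimal Size.** We prove a more general geometric statement. Fix nonempty, pairwise disjoint open sets $\mathcal C_1,\dots,\mathcal C_c\subset\mathbb R^n$, each closed under positive scaling. We call them cones, though they need not be convex. Their *rank* is the least rank of a linear map under which their images remain pairwise disjoint. It lies between 1 and $n$.

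For a string $x$ with $x^i\in\{0,1\}^n$, define the margin vector

$$\mu(x)=\frac1N\sum_{i=1}^Nx^i-\frac12\mathbf 1 .$$

The sample $LS_{N,\gamma}$ consists of all $(x,y)$ such that $\mu(x)+[-\gamma,\gamma]^n\subset\mathcal C_y$.

**Theorem 4.** *Fix cones of rank $\kappa$. There are constants $A,\gamma_0>0$ with the following property. For all $\gamma\le\gamma_0$ and $\epsilon\le1/4$, there are $N=\Theta(\tau)$ and a distribution $D$ on $LS_{N,\gamma}$ under which every additive classifier with error at most $\epsilon$ has at least*

$$A^{-1}\tau^{\kappa-A\eta},\qquad\eta=\gamma^{1/5}+\epsilon^{1/(80n)},$$

*occupied buckets.*

Throughout the proof, implied constants depend only on the cones. We begin with the distribution.

Let $N=2^L$. For $0\le\ell\le L$, divide the positions into consecutive *blocks of level $\ell$*, each of length $2^\ell$. Write $J_\ell(z)$ for the block containing position $z$. A *pattern with centre $z$* on $J_\ell(z)$ is obtained from independent uniform vectors $b_0,\dots,b_\ell\in\{0,1\}^n$. We put $b_0$ at $z$, and $b_k$ at every position of $J_k(z)\setminus J_{k-1}(z)$. The average of the pattern is

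$$u_\ell=2^{-\ell}\Big(b_0+\sum_{k=1}^\ell2^{k-1}b_k\Big),\qquad\text{so that}\quad 2u_\ell=u_{\ell-1}+b_\ell . \tag{2}$$

It has mean $\frac12\mathbf 1$ and covariance $g_\ell\,\mathrm{Id}$, where $g_\ell=\frac1{12}+\frac16 4^{-\ell}\in[\frac1{12},\frac14]$.

Let $P_\ell$ be the law of a string whose level-$\ell$ blocks carry independent patterns with uniform centres. Let $D$ be the uniform mixture of $P_0,\dots,P_L$, conditioned on falling in $LS_{N,\gamma}$. Since $P_0$ is uniform on all strings, every example has positive weight.

Fix an additive classifier, and let $\mathrm{Err}$ be the set of strings of the sample that it misclassifies. If its error is at most $\epsilon$, then

$$\sum_{\ell=0}^LP_\ell(\mathrm{Err})\le(L+1)\epsilon. \tag{3}$$

Now draw $z$ uniformly from $[N]$, and a pattern with centre $z$. Define

$$S_\ell=\sum_{i\in J_\ell(z)}\phi_i(x^i),\qquad \mathcal E_\ell=\mathrm{Ent}(S_\ell\mid z),\qquad \Sigma_\ell=\mathbf E\,\mathrm{Cov}(u_\ell\mid z,S_\ell).$$

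We have $0\preceq\Sigma_\ell\preceq g_\ell\,\mathrm{Id}$. A small eigenvalue of $\Sigma_\ell$ marks a direction in which the block's average can be read from its contribution to $s$. The proof distinguishes the levels that have $\kappa$ such directions from those that do not.

**A Level with $\kappa$ Readable Directions Adds Almost $\kappa$ Bits.**

**Lemma 1.** *For $\ell\ge1$, we have $\mathcal E_\ell\ge\mathcal E_{\ell-1}$. If $\sigma\ge2^{-\ell}$ and at least $\kappa$ eigenvalues of $\Sigma_\ell$ are at most $\sigma$, then*

$$\mathcal E_\ell-\mathcal E_{\ell-1}\ge\kappa-O(\sigma^{1/5}).$$

*Proof.* Write $b=b_\ell$. It is independent of $(z,S_{\ell-1})$, and $S_\ell-S_{\ell-1}$ is a function of $(z,b)$. Hence

$$\mathcal E_\ell-\mathcal E_{\ell-1}=\mathrm I(S_\ell;b\mid z)=n-\mathrm{Ent}(b\mid z,S_\ell)\ge0. \tag{4}$$

We may now assume $\sigma\le1$. Let $\Pi$ be a $\kappa\times n$ matrix whose rows are orthonormal eigenvectors of $\Sigma_\ell$ with eigenvalues at most $\sigma$.

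In the formula for $u_{\ell-1}$, replace $b_0$ by an independent uniform point of $[0,1]^n$, and call the result $U$. Then $U$ is uniform on $[0,1]^n$, is independent of $b$, and satisfies $\|U-u_{\ell-1}\|_\infty\le2^{1-\ell}$.

Put $V=\Pi(U+b)$. It has the law of $2\Pi U$, whereas given $b$ it is a translate of $\Pi U$. The vector $\Pi U$ has a bounded, compactly supported density in $\mathbb R^\kappa$. Its differential entropy is thus finite, and doubling the vector raises it by $\kappa$. Therefore $\mathrm I(V;b)=\kappa$, that is,

$$\mathrm{Ent}(b\mid V)=n-\kappa. \tag{5}$$

The vector $W=2\Pi\,\mathbf E[u_\ell\mid z,S_\ell]$ satisfies $\mathbf E\|W-2\Pi u_\ell\|^2\le4\kappa\sigma$. With (2), this gives $\mathbf E\|W-V\|=O(\sqrt\sigma)$.

Let $\zeta$ be uniform on $[0,\sigma^{1/4}]^\kappa$ and independent of everything else. Translating by $w$ changes the uniform law on a cube of side $a$ by at most $\|w\|_1/a$ in total variation. We use this twice.

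- Applied to $\zeta$, it shows that $(b,W+\zeta)$ and $(b,V+\zeta)$ are at distance $O(\sigma^{1/4})$.
- Applied to $U$, with $V+\zeta=\Pi(U+\Pi^\top\zeta+b)$, it shows the same for $(b,V+\zeta)$ and $(b,V)$.

Now consider any two pairs $(b,Z)$ and $(b',Z')$ at total variation distance $t$, with $b,b'\in\{0,1\}^n$. Couple them so that the indicator $\xi$ of their disagreement has mean $t$. Then

$$\mathrm{Ent}(b\mid Z)\le\mathrm{ent}(t)+\mathrm{Ent}(b\mid Z,\xi)\le\mathrm{ent}(t)+tn+\mathrm{Ent}(b'\mid Z',\xi)\le\mathrm{Ent}(b'\mid Z')+O(t^{4/5}).$$

By data processing and (5),

$$\mathrm{Ent}(b\mid z,S_\ell)\le\mathrm{Ent}(b\mid W+\zeta)\le n-\kappa+O(\sigma^{1/5}).$$

Substituting in (4) completes the proof. □

**Any Other Level Confuses Two Classes.** We need a lower bound on the probability that an average falls in a prescribed small ball. It follows from a change of measure and Lindeberg's replacement method.

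**Lemma 2.** *For each $p$ there is a constant $C_p$ with the following property. Let $X_1,\dots,X_R$ be independent centred vectors in $[-1,1]^p$, with average $\bar X$ and average covariance $\Lambda$. If $\|\lambda\|_1\le1$, $0<\rho\le1$ and $R\ge C_p\rho^{-2p-6}$, then*

$$\mathbf{Pr}\big[\|\bar X-\Lambda\lambda\|\le\rho/\sqrt R\,\big]\ge C_p^{-1}\rho^{2p}\exp(-R\lambda^\top\Lambda\lambda).$$

*Proof.* Constants here depend only on $p$. Let $Q$ be the probability measure with density $\prod_i(1+\lambda^\top X_i)$. Under $Q$ the vectors remain independent, and $\mathbf E_Q\bar X=\Lambda\lambda$.

Put $Y=\sqrt R(\bar X-\Lambda\lambda)$, and let $G$ be a centred Gaussian vector with the covariance of $Y$ under $Q$. This covariance is at most $p\,\mathrm{Id}$, so $\mathbf{Pr}[\|G\|\le\rho/2]=\Omega(\rho^p)$.

Choose a smooth $\chi:\mathbb R^p\to[0,1]$ that equals 1 on the ball of radius $\rho/2$, vanishes outside the ball of radius $\rho$, and has third derivatives $O(\rho^{-3})$. Replace the summands $(X_i-\mathbf E_QX_i)/\sqrt R$ of $Y$, one at a time, by independent Gaussians with the same first two moments. By Taylor's formula, each replacement changes the expectation of $\chi$ by $O(\rho^{-3}R^{-3/2})$. For $C_p$ large enough,

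$$Q(\|Y\|\le\rho)\ge\mathbf E\chi(G)-O(\rho^{-3}R^{-1/2})=\Omega(\rho^p).$$

The density of $Q$ has second moment $\prod_i(1+\mathbf E(\lambda^\top X_i)^2)\le\exp(R\lambda^\top\Lambda\lambda)$. The Cauchy–Schwarz inequality gives the claim. □

**Lemma 3.** *There is a constant $A_0\ge1$ with the following property. Let $R=2^{L-\ell}$, and suppose that $\sigma\ge A_0\gamma$ and $R\ge A_0\sigma^{-4n-6}$. If fewer than $\kappa$ eigenvalues of $\Sigma_\ell$ are at most $\sigma$, then*

$$P_\ell(\mathrm{Err})\ge A_0^{-1}\sigma^{4n}\exp(-A_0\gamma^2R/\sigma).$$

*Proof.* We first claim that, for every subspace $F$ of dimension $n-\kappa+1$, there are classes $y\ne y'$ and vectors $q,q'$ with

$$q-q'\in F,\qquad q+[-1,1]^n\subset\mathcal C_y,\qquad q'+[-1,1]^n\subset\mathcal C_{y'}, \tag{6}$$

and with $\|q\|,\|q'\|=O(1)$ uniformly in $F$.

The quotient map by such a subspace $F_0$ has rank $\kappa-1$. It therefore identifies two points $q_0,q_0'$ of different cones. After scaling, these cones contain $q_0+[-2,2]^n$ and $q_0'+[-2,2]^n$ respectively. For all $F$ near $F_0$, the vectors $q'=q_0'$ and $q=q_0'+\mathrm{proj}_F(q_0-q_0')$ satisfy (6). Compactness of the Grassmannian proves the claim.

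Write $\Sigma=\Sigma_\ell$ and $g=g_\ell$. Apply the claim to a span $F$ of $n-\kappa+1$ orthonormal eigenvectors of $\Sigma$ with eigenvalues above $\sigma$. Their existence also shows that $\sigma<1$.

In each level-$\ell$ block, independently, draw a pattern with uniform centre. Then draw a second pattern from the conditional law of the first, given its centre and its contribution to $s$. This produces strings $x,x'$, each of law $P_\ell$, with

$$s(x)=s(x').$$

Let $X_i\in[-1,1]^{2n}$ consist of the averages of the two patterns in block $i$, each minus $\frac12\mathbf 1$. These vectors are independent and centred, and $\bar X=(\mu(x),\mu(x'))$. By the law of total covariance, their average covariance is

$$\Lambda=\begin{pmatrix}g\,\mathrm{Id}&g\,\mathrm{Id}-\Sigma\\ g\,\mathrm{Id}-\Sigma&g\,\mathrm{Id}\end{pmatrix}.$$

Set $t=\gamma+\sigma/\sqrt R$ and

$$\alpha=\tfrac t2(2g\,\mathrm{Id}-\Sigma)^{-1}(q+q'),\qquad\beta=\tfrac t2(\Sigma|_F)^{-1}(q-q'),\qquad\lambda=(\alpha+\beta,\ \alpha-\beta).$$

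Then $\Lambda\lambda=(tq,tq')$. Since $2g\,\mathrm{Id}-\Sigma\succeq\mathrm{Id}/12$ and $\Sigma|_F\succeq\sigma\,\mathrm{Id}$, we have

$$\|\lambda\|_1=O(t/\sigma)=O(\gamma/\sigma+R^{-1/2}),\qquad R\lambda^\top\Lambda\lambda=O(Rt^2/\sigma)=O(\gamma^2R/\sigma+1).$$

For $A_0$ large enough, Lemma 2 applies with $p=2n$ and $\rho=\sigma$. With probability $\Omega(\sigma^{4n})\exp(-O(\gamma^2R/\sigma))$, both $\|\mu(x)-tq\|$ and $\|\mu(x')-tq'\|$ are at most $t-\gamma$.

On this event, (6) shows that $(x,y)$ and $(x',y')$ both belong to the sample. They share a bucket, so one of them is misclassified. The event therefore has probability at most $2P_\ell(\mathrm{Err})$. □

**The Levels Add Up.**

*Proof of Theorem 4.* Take for $N=2^L$ the largest power of two not exceeding $\tau/(4A_0)$. Let $B$ be the number of occupied buckets.

We first relate $B$ to the entropies. Choose $q\in[-\frac12,\frac12]^n$ and $0<r\le1$ with $q+[-r,r]^n\subset\mathcal C_1$, and put $L_0=\lceil\log(3/r)\rceil$. Take $\gamma_0\le r/3$ small enough to ensure $L>L_0$. Some string has its margin vector within $1/N\le r/3$ of $q$ in every coordinate. Overwriting one block of level $L-L_0$ moves each coordinate by at most $r/3$, so the result always belongs to the sample. Given $z$, a fixed translate of $S_{L-L_0}$ thus takes its values among the occupied buckets, and

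$$\log B\ge\mathcal E_{L-L_0}. \tag{7}$$

For $1\le\ell\le L$, put

$$\sigma_\ell=\max\Big\{2^{-\ell},\ \ A_0\gamma,\ \ \epsilon^{1/(16n)},\ \ (A_02^{\ell-L})^{1/(4n+6)}\Big\}.$$

Call level $\ell$ *bad* if fewer than $\kappa$ eigenvalues of $\Sigma_\ell$ are at most $\sigma_\ell$. Lemma 3 applies to every bad level. Since $\sigma_\ell^{4n}\ge\epsilon^{1/4}$ and $2^{L-\ell}/\sigma_\ell\le N$, it gives

$$P_\ell(\mathrm{Err})\ge A_0^{-1}\epsilon^{1/4}\exp(-A_0\gamma^2N)\ge\sqrt\epsilon/A_0 .$$

By (3), at most $A_0(L+1)\sqrt\epsilon$ levels are bad. Lemma 1 applies to all the others.

The first and last terms defining $\sigma_\ell$ are geometric sequences, so $\sum_\ell\sigma_\ell^{1/5}=O(1+\eta L)$. Summing the entropy increments in (7) yields

$$\log B\ge\kappa\big(L-L_0-A_0(L+1)\sqrt\epsilon\big)-O(1+\eta L)=\kappa L-O(1+\eta L).$$

Finally, $\log\tau-O(1)\le L\le\log\tau$. □

*Proof of Theorem 1.* The upper bound is Theorem 2. For the lower bound, take

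$$\mathcal C_y=\{q\in\mathbb R^n:\ M_{yj}q_j>0\text{ whenever }M_{yj}\ne0\},$$

and let $\mathcal H$ consist of the $nN$ input bits and their complements. On an example with $M_{yj}\ne0$, we have $M_{yj}\mu_j(x)>\gamma$. The $j$-th bit of a random position is thus right with probability above $\frac12+\gamma$, and the weak learning assumption follows by averaging.

These cones have rank $\kappa(M)$. Projection onto $\kappa(M)$ separating columns keeps them disjoint. Conversely, let $\Pi$ be a linear map of smaller rank. Choose a set $\Gamma$ of fewer than $\kappa(M)$ coordinates whose unit vectors have images spanning the range of $\Pi$. Some classes $y\ne y'$ are separated by no column in $\Gamma$. By the choice of $\Gamma$, there is $w\in\ker\Pi$ with $w_j=M_{yj}-M_{y'j}$ for all $j\notin\Gamma$.

Put $q'_j=M_{y'j}$ for $j\notin\Gamma$. For $j\in\Gamma$, put $q'_j=\pm(|w_j|+1)$, with a sign agreeing with the nonzero entries among $M_{yj}$ and $M_{y'j}$. Then $q'\in\mathcal C_{y'}$ and $q'+w\in\mathcal C_y$ have the same image under $\Pi$.

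Theorem 4 now gives $(T_d+1)^d\ge A^{-1}\tau^{\kappa-A\eta}$. Since $\eta\to0$ as $\gamma,\epsilon\to0$, the first assertion follows. In the range (1),

$$\ln\tau\le\min\{2\ln(1/\gamma)+\gamma^{-1/5},\ 3\ln(1/\epsilon)\}.$$

Hence $\eta\ln\tau=O(1)$, which proves the second. □

## 4 Consequences

**Usual Codes.** For fixed $c$, small $\gamma$ and $\epsilon$ in the range (1), Theorem 1 gives the following.

| Weakly learnable problems | Optimal size of one symmetric function | Counts needed for size $O(\tau)$ |
|---|---|---|
| Every split of the classes | $\Theta(\tau^{\lceil\log c\rceil})$ | $\lceil\log c\rceil$ |
| One against all | $\Theta(\tau^{c-1})$ | $c-1$ |
| One against one | $\Theta(\tau^{c(c-1)/2})$ | $c(c-1)/2$ |

The hard instances use only decision stumps on Boolean variables, the simplest weak hypotheses tested in [NL02].

**Unweighted Samples.** The same law governs the task of fitting $m$ examples without error.

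**Corollary 1.** *Fix $M$ and $1\le d\le\kappa$. For small enough $\gamma$ and $\gamma^{-5\kappa}\le m\le\exp(\exp(\gamma^{-1/5}))$, the worst-case size needed by a $d$-count classifier to fit $m$ examples under the weak learning assumption is $\Theta\big((\gamma^{-2}\ln m)^{\kappa/d}\big)$.*

*Proof.* For the upper bound, run PACK with uniform weights and $\epsilon=1/(2m)$.

For the lower bound, take $\epsilon=m^{-1/2}$, which satisfies (1). Draw $m$ examples from the distribution in the proof of Theorem 1. They inherit the weak learning assumption. For a small constant $a>0$, every classifier of size at most $T=\lfloor a\tau^{\kappa/d}\rfloor$ has error above $\epsilon$, and so fits them with probability at most $e^{-\sqrt m}$. There are at most

$$(2dnN+1)^Tc^{(T+1)^d}=\exp(O(\tau^\kappa\ln\tau))$$

such classifiers. Since $\tau^\kappa\le m^{2/5}(\ln m)^\kappa$, a union bound shows that some sample is fitted by none of them. □

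**Merging Votes.** Theorem 4 also applies to two-class concepts. Let $\psi$ be a Boolean function that depends on all its $k$ arguments, such as a conjunction. Apply it to $k$ majorities over disjoint sets of $N$ bits. The two cones are the unions of the open orthants on which $\psi$ takes each of its values.

These cones have rank $k$. Indeed, suppose a linear map annihilates a vector $w$ with $w_j\ne0$. Choose a sign vector $e$ at which $\psi$ is sensitive to argument $j$. Put $q_j=0$, and $q_i=e_i(|w_i|+1)$ for $i\ne j$. Then $q+w$ and $q-w$ lie in different cones and have the same image.

In the range (1), with the $N=\Theta(\tau)$ and the distribution of Theorem 4, we conclude that $\Omega(N^k)$ buckets are necessary. Positional encoding uses $(N+1)^k$. It is therefore optimal up to a constant factor, even when the majorities have margins, errors are allowed, and the weights come from any abelian group.

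**Easy Examples.** The cost arises because margins vary between examples. Suppose that $M$ has no zero entries. Suppose also that each of $\kappa$ separating columns $j$ admits a random weak hypothesis with $\mathbf{Pr}[h(x)=1]$ *exactly* $\frac12+\gamma M_{yj}$ on every example.

Draw $T$ hypotheses independently, using the $j$-th of these columns with probability $2^{j-1}/(2^\kappa-1)$. The expectation of $s(x)/T$ then depends only on the class, and different classes are at least $2\gamma2^{-\kappa}$ apart. By Hoeffding's inequality, decoding to the nearest expectation has mean error at most $2\exp(-2T\gamma^24^{-\kappa})$.

Size $O(4^\kappa\tau)$ therefore suffices, which is $O(c^2\tau)$ when $\kappa=\lceil\log c\rceil$. Allowing the weak hypotheses to be *more* accurate on some examples raises the exponent of $\tau$ from 1 to $\kappa$.

**Remaining Ranges.** Two gaps remain. For a fixed small edge and $\epsilon\to0$, Theorem 4 determines the exponent only to within $O(\gamma^{1/5})$. When $c$ grows polynomially with $1/\gamma$, the bounds of Theorems 2 and 3 for the code of all splits differ by a factor of about two in the exponent.
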